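# Minimax Offline Imitation with Unknown Dynamics: The Policy Class Enters Only at Second Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ demonstrations, behavior cloning imitates a stochastic expert from a class $\Pi$ with regret of order $\sigma\sqrt{\log|\Pi|/n}$, where $\sigma^2$ is the variance of the return due to the expert's actions. When the reward lies in a known class $\mathcal R$, adversarial methods replace $\log|\Pi|$ by $\log|\mathcal R|$, but they must know the dynamics or interact with them. We show that this replacement is possible from demonstrations alone, with no model for the dynamics or for a value function. For $2\le|\mathcal R|\le|\Pi|$, the minimax regret at confidence $1-\delta$ is, up to universal constants,

$$\min\Big\{1,\ \sigma\sqrt{\frac{\log(|\mathcal R|/\delta)}{n}}+\frac{\log(|\Pi|/\delta)}{n}\Big\},$$

for every horizon of at least two. For infinite policy classes with entropy exponent $\gamma\ne2$, the worst-case rate improves from $n^{-1/(2+\gamma)}$ to $n^{-\min\{1/2,1/\gamma\}}$, which is again optimal. The method has two parts: (i) representing value differences by reward-weighted log-likelihoods, and (ii) estimating the expert's weighted log-likelihood with an online critic that need not approximate any value function.

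## 1. Introduction

In apprenticeship learning, a learner observes reward-free trajectories of an expert and must do nearly as well as the expert for every reward in a class $\mathcal R$ (Abbeel and Ng, 2004; Syed and Schapire, 2007). Two kinds of general guarantees are available. The first is offline. If the expert belongs to a class $\Pi$, Foster, Block and Misra (2024) show that log-loss behavior cloning has regret of order

$$\sigma\sqrt{\frac{\log(|\Pi|/\delta)}{n}}+\frac{\log(n)\log(|\Pi|/\delta)}{n}.\tag{1}$$

The second kind has $\log|\mathcal R|$ in the leading term, and requires access to the environment. Syed and Schapire (2007) use known transitions, and Joshi et al. (2025) treat contextual bandits, where there are no transitions to learn. Xu et al. (2024) and Li, Zhou and Zhang (2026) use online interaction and a class of value functions or transition models.

The difference matters because a task is often much simpler to describe than the behavior of someone performing it. Li et al. (2026) ask for a tight account of what interaction buys. The offline upper and lower bounds they tabulate for stochastic experts differ by a factor of $\log|\Pi|$ in sample size. This leaves open whether an offline learner facing arbitrary dynamics can profit from a small reward class.

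We show that it can, and we determine the optimal rate. For $2\le|\mathcal R|\le|\Pi|$ and small $\epsilon$, the number of demonstrations necessary and sufficient for regret $\epsilon$ is of order

$$\frac{\sigma^2\log(|\mathcal R|/\delta)}{\epsilon^2}+\frac{\log(|\Pi|/\delta)}{\epsilon}.$$

The first term is necessary even when the dynamics are known, so interaction cannot improve it. For example, with $\mathcal R$ fixed and $\log|\Pi|=\sqrt n$, our regret is of order $n^{-1/2}$, while any method that ignores $\mathcal R$ can be forced to $n^{-1/4}$. Our learner outputs a member of $\Pi$, and it allows history-dependent policies, dynamics and rewards.

Other offline results rest on value functions. Moulin, Neu and Viano (2025) assume a class containing the action-value functions of the policies considered, and Viano et al. (2026) show that realizing only the expert's value function is not enough offline. We assume neither.

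The closest statistical results concern a scalar parameter with two nuisance functions, only one of which is estimable. Correcting the resulting first-order drift with additional score terms is due to van der Laan (2014) and Benkeser et al. (2017), and Díaz (2017) writes the drift as a sum of such terms over time points. These works assume convergence rates for auxiliary regressions, which we do not need. Balancing weights serve a related purpose (Hirshberg and Wager, 2021). In the partially linear model, Gu et al. (2026) show that one learner's stochastic error can be made to enter only through its square. Our problem differs in that the output is a policy, the actions affect later states, and the error may not grow with the horizon.

Section 2 fixes the setting, and Section 3 explains why cloning has a first-order error. Section 4 gives the likelihood representation on which the algorithm of Section 5 is built. Lower bounds appear in Section 6 and limitations in Section 7. All proofs are in the Supplementary Material.

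## 2. Notation

States lie in a countable set and actions in a finite set. A trajectory is $\tau=(x_1,a_1,\dots,x_H,a_H)$, and $u_h=(x_1,a_1,\dots,x_h)$ is the history before action $h$. A policy specifies distributions $\pi_h(\cdot\mid u_h)$, and we write $\pi(\tau)=\prod_h\pi_h(a_h\mid u_h)$. The dynamics are arbitrary unknown kernels $P_h(x_h\mid u_{h-1},a_{h-1})$ with product $P(\tau)$. Under $\pi$ the trajectory has law $P(\tau)\pi(\tau)$ and expectation $E_\pi$.

A reward $r$ assigns a total return $r(\tau)\in[0,1]$ to each trajectory. The learner knows a policy class $\Pi$ and a finite reward class $\mathcal R$. It observes independent trajectories $\tau_1,\dots,\tau_n$ of an expert $\pi^\star$, who need not be optimal. Define

$$\Delta_r(\pi)=E_\pi r-E_{\pi^\star}r,\qquad \mathrm{Reg}(\pi)=\max_{r\in\mathcal R}\{-\Delta_r(\pi)\},$$

$$D^2(\pi)=\sum_\tau P(\tau)\big\{\sqrt{\pi(\tau)}-\sqrt{\pi^\star(\tau)}\big\}^2 .$$

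For a given $r$, let $v_h=E_{\pi^\star}[r\mid u_h]$ and $q_h=E_{\pi^\star}[r\mid u_h,a_h]$. We use two assumptions.

**A1 (Realizability).** $\pi^\star\in\Pi$.

**A2 (Action variance).** For a known $\sigma\in[0,1/2]$ and every $r\in\mathcal R$, $\sum_hE_{\pi^\star}(q_h-v_h)^2\le\sigma^2$.

The sum in A2 is the variance parameter of Foster et al. (2024). It is at most the variance of the return, so $\sigma=1/2$ is always valid.

Until Section 5.1 the class $\Pi$ is finite. For $\delta\in(0,1)$ we set

$$\ell=\log(20|\mathcal R|/\delta),\qquad L=\ell+\log|\Pi|.$$

The symbol $\lesssim$ hides universal constants only.

We read the sample as a single sequence of steps $k=1,\dots,nH$. At step $k$, the observed action is $a_k$, and $\pi_k$ is the action distribution that $\pi$ assigns to the current history. A function $f_k$ on actions is *predictable* if it is determined by the data preceding $a_k$, including the current state. For a distribution $p$ on actions, $pf=\sum_ap(a)f(a)$. Finally, $r_k$ is the return of the whole trajectory containing step $k$. It is not predictable.

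## 3. Cloning the expert vs matching its value

Behavior cloning maximizes $\sum_i\log\pi(\tau_i)$ over $\Pi$. The dynamics cancel from likelihood ratios, and the maximizer satisfies $D^2\lesssim L/n$ whatever $P$ and $H$ are. However, a policy at distance $D$ from the expert can miss its value by order $\sigma D$. This is the leading term of (1).

One could remove this error if one could measure it. Let $Q^\pi_h(u_h,a)$ be the expected return from taking action $a$ and then following $\pi$. The performance difference identity reads

$$-\Delta_r(\pi)=E_{\pi^\star}\sum_h\Big\{Q_h^\pi(u_h,a_h)-\sum_a\pi_h(a\mid u_h)Q^\pi_h(u_h,a)\Big\}.\tag{2}$$

If $Q^\pi$ were known, a sample mean would estimate (2). But $Q^\pi$ depends on the unrestricted dynamics, and cannot be learned at any uniform rate. Our correction keeps the form of (2) and replaces $Q^\pi$ by functions that only have to pass one test per policy in $\Pi$.

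## 4. Likelihood representation of the value gap

Define the reward-weighted log-likelihood and the likelihood deficit

$$F_r(\pi)=\sum_{i=1}^nr(\tau_i)\log\pi(\tau_i),\qquad Z(\pi)=F_1(\pi^\star)-F_1(\pi).$$

Here $0\log0=0$, and $F_1$ is the ordinary log-likelihood.

**Theorem 1 (Representation of the value gap).** *Let $\Pi_0$ be any finite set of policies, and let $L\ge\ell+\log|\Pi_0|$. With probability at least $1-(2|\mathcal R|+1)e^{-\ell}$, for all $\pi\in\Pi_0$ and $r\in\mathcal R$,*

$$-L-Z(\pi)\le F_r(\pi)-F_r(\pi^\star)-n\Delta_r(\pi)\le L,\tag{3}$$

$$nD^2(\pi)\le2L+Z(\pi).\tag{4}$$

Among policies with nearly maximal likelihood, the observable $F_r(\pi)/n$ therefore equals the value of $\pi$, up to a common offset and an error of order $L/n$. It remains to estimate one number per reward, namely $F_r(\pi^\star)$.

**Remark 1 (A single reward).** Maximizing $F_r$ over $\Pi$ is reward-weighted regression (Dayan and Hinton, 1997; Peters and Schaal, 2007). The proof of the right inequality in (3) shows that its regret for $r$ is at most $\log(|\Pi|/\delta)/n$ with probability $1-\delta$. With several rewards, maximization is no longer available: if $\mathcal R$ contains both $r$ and $1-r$, the expert's value must be matched from both sides.

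## 5. Cloning with a second-order policy error

Let $\psi(x)=\max\{-1,\min\{x,1\}\}$, and let $\Psi(x)=\int_0^x\psi$ be the Huber function. Set

$$\eta=1/50,\qquad \kappa=\frac{L}{L+n\sigma^2}.$$

A *score* is a predictable sequence $s=(s_k)$ with $|s_k|\le1$ and $p_ks_k=0$, where $p_k$ is the forecast defined in Step 1.

**Step 1. *Initial estimators.*** Compute the Bayes forecasts and the likelihood set

$$p_k=\frac{\sum_{\pi\in\Pi}\pi_k\prod_{l<k}\pi_l(a_l)}{\sum_{\pi\in\Pi}\prod_{l<k}\pi_l(a_l)},\qquad \mathcal V=\Big\{\pi\in\Pi:F_1(\pi)\ge\max_\Pi F_1-3L\Big\}.$$

**Step 2. *Compute scores.*** With $0/0=0$, put

$$t_k^\pi=\frac{\pi_k-p_k}{\pi_k+p_k},\qquad s_k^\pi=\frac{t_k^\pi-p_kt_k^\pi}{2}.$$

Let $\mathcal S$ be the indexed family $\{\pm s^\pi:\pi\in\Pi\}$, with initial weights $w(s)=1/(2|\Pi|)$.

**Step 3. *Construct the critic.*** Run the following separately for each $r\in\mathcal R$, starting from $W=w$. At the start of each trajectory make two copies $W^0=W^1=W$. At each step $k$ of the trajectory:

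(a) For $y\in\{0,1\}$, compute $m_k^y=\sum_sW^y(s)s_k\big/\sum_sW^y(s)$.

(b) Let $b_k$ be the smallest minimizer over $b\in[0,1]$ of $p_k\Psi\big(\{bm_k^0+(1-b)m_k^1\}/\kappa\big)$. Set

$$m_k=b_km_k^0+(1-b_k)m_k^1,\qquad g_k=20\,\psi(m_k/\kappa).$$

(c) For each $s$ and $y$, multiply $W^y(s)$ by

$$1+\eta\big\{(y-b_k)s_k(a_k)-p_k(s_kg_k)\big\}.$$

At the end of trajectory $i$, set $W(s)=W^1(s)^{r(\tau_i)}\,W^0(s)^{1-r(\tau_i)}$.

**Step 4. *Correct the plug-in estimate.*** For each $r$, compute

$$\hat F_r=\sum_k r_k\log p_k(a_k)+\sum_k\{g_k(a_k)-p_kg_k\}.$$

**Step 5. *Select a policy.*** Output $\hat\pi\in\arg\min_{\pi\in\mathcal V}\max_{r\in\mathcal R}|F_r(\pi)-\hat F_r|$.

**Theorem 2 (Regret of $\hat\pi$).** *Under A1 and A2, with probability at least $1-\delta$,*

$$\max_{r\in\mathcal R}|\Delta_r(\hat\pi)|\lesssim\sigma\sqrt{\frac{\ell}{n}}+\frac Ln,\qquad D^2(\hat\pi)\lesssim\frac Ln .$$

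By linearity, the first bound extends to the convex hull of $\mathcal R$. When $|\mathcal R|\le|\Pi|$, the second is the Hellinger guarantee of behavior cloning, so its consequences for rewards outside $\mathcal R$ are retained.

The proof is organized around the quantity

$$\Xi(s)=\sum_k\big\{(r_k-b_k)s_k(a_k)-p_k(s_kg_k)\big\},\tag{5}$$

which compares the covariance of a score with the return to its covariance with the critic. We show that

$$\hat F_r-F_r(\pi^\star)=\sum_k\{g_k(a_k)-\pi_k^\star g_k\}-4\,\Xi(s^{\pi^\star})+O(L).$$

The first term is a single martingale, and bounding it requires no union bound over $\Pi$. Step 3 forces the second term to be $O(L)$. It also keeps the variance of the martingale at $O(n\sigma^2+L)$.

The main difficulty is that we update the weights at every step, to avoid a dependence on $H$, whereas the return is revealed only at the end of the trajectory. The two copies represent the two extreme returns. The choice of $b_k$ makes one critic correct both copies at once, and also makes the difference between their random increments exactly $\eta m_k(a_k)$, which the correction pays for.

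Step 3 draws on several known tools. The update is of Prod type (Cesa-Bianchi, Mansour and Stoltz, 2007). Choosing forecasts to defeat a mixture of tests is the principle of defensive forecasting (Vovk, Takemura and Shafer, 2005), and (5) is a multiaccuracy condition in the sense of Hébert-Johnson et al. (2018). A minimum-norm convex combination is a classical common descent direction (Désidéri, 2012).

### 5.1 Infinite policy classes

With the convention $\log(0/0)=0$, define

$$\rho(\pi,\pi')=\sup_\tau\sum_h\max_a\Big|\log\frac{\pi_h(a\mid u_h)}{\pi'_h(a\mid u_h)}\Big|.$$

Let $\mathcal N(\varepsilon)$ be the smallest size of an $\varepsilon$-net of $\Pi$ contained in $\Pi$, assumed finite. Fix $\varepsilon\in(0,1]$ and an integer $T\ge0$. For $0\le j\le T$, let $\Pi_j$ be a smallest net of radius $\varepsilon_j=2^{-j}\varepsilon$, and fix a nearest point $\pi^{(j)}\in\Pi_j$ for each $\pi\in\Pi$. Redefine

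$$L=\ell+\log\mathcal N(\varepsilon)+3n\varepsilon^2,\qquad\text{and put}\qquad L_j=L+j+\log\mathcal N(\varepsilon_j).$$

The algorithm changes in three places.

1. Apply Step 1 to $\Pi_0$, obtaining $p_k$ and a likelihood set $\mathcal V_0$. Put $\mathcal V=\{\pi\in\Pi:\pi^{(0)}\in\mathcal V_0\}$.
2. Let $\mathcal S$ contain $\pm s^\pi$ for $\pi\in\Pi_0$, each with weight $1/(4|\Pi_0|)$. For each $1\le j\le T$ with $L_j\le n$, and each $(\pi,\pi')\in\Pi_j\times\Pi_{j-1}$ with $\rho(\pi,\pi')\le3\varepsilon_j$, add
$$\pm\sqrt{L_j/n}\,\frac{s^\pi-s^{\pi'}}{3\varepsilon_j},\qquad\text{each with weight }\frac{2^{-j}}{4\,\mathcal N(\varepsilon_j)^2}.$$
3. In Step 5, accept any policy within $L$ of the infimum.

**Theorem 3 (Regret for infinite classes).** *Under A1 and A2, with probability at least $1-\delta$,*

$$\max_{r\in\mathcal R}|\Delta_r(\hat\pi)|\lesssim\sigma\sqrt{\frac\ell n}+\frac Ln+\Gamma,\qquad \Gamma=\varepsilon_T+\sum_{j=1}^T\varepsilon_j\sqrt{\frac{\log\mathcal N(\varepsilon_j)}{n}}.$$

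Suppose that $\log\mathcal N(\varepsilon)=O(\varepsilon^{-\gamma})$, and fix $\mathcal R$ and $\delta$. Take $\varepsilon=n^{-1/(2+\gamma)}$. Take $\varepsilon_T\asymp1/n$ if $\gamma\le2$, and $\varepsilon_T\asymp n^{-1/\gamma}$ otherwise. Summing the geometric series gives

$$\frac Ln+\Gamma=\begin{cases}O(n^{-2/(2+\gamma)}),&\gamma<2,\\ O(n^{-1/2}\log n),&\gamma=2,\\ O(n^{-1/\gamma}),&\gamma>2.\end{cases}$$

For $\gamma<2$, the policy class contributes only the square of the cloning rate, and imitation is possible at rate $n^{-1/2}$.

## 6. Lower bounds

The following bounds allow randomized learners whose output need not lie in $\Pi$. The hard instances are Markov decision processes with $H=2$, and they can be padded to any larger horizon. In each part the classes are fixed first, and a hard instance satisfying A1 and A2 is then chosen for the learner.

**Theorem 4 (Optimality).** *There is a universal $c>0$ such that the following hold for all $n\ge1$ and $\sigma\in[0,1/2]$.*

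*(i) Let $2\le K\le N$ and $\delta\le1/8$. There are classes with $|\Pi|\le N$ and $|\mathcal R|\le K$ on which every learner has, with probability greater than $\delta$,*

$$\mathrm{Reg}\ge c\min\Big\{1,\ \sigma\sqrt{\frac{\log(K/\delta)}n}+\frac{\log(N/\delta)}n\Big\}.$$

*The first term is obtained with known dynamics, and the second with a single reward.*

*(ii) Let $\gamma>2$ and $\sigma=1/2$. There are a class with $\log\mathcal N(\varepsilon)\le7\varepsilon^{-\gamma}$ for all $\varepsilon$, and a single reward, on which every learner has $\mathrm{Reg}\ge n^{-1/\gamma}/16$ with probability at least $3/4$.*

*(iii) Let $256n^2\le N\le e^{n/2}$. There is a class with $|\Pi|=N$ on which every learner that does not use $\mathcal R$ has, for some singleton $\mathcal R$, $\mathrm{Reg}\ge\sigma\sqrt{\log N/(8n)}$ with probability at least $1/2$.*

Part (i) matches Theorem 2 and Remark 1. Parts (i) and (ii) match the rate in Theorem 3 for $\gamma\ne2$. Part (iii) shows that no sharper analysis of behavior cloning could give our bounds. Its class has $\rho$-diameter $O(\sqrt{\log N/n})$, so taking $\log N\asymp n^{\gamma/(2+\gamma)}$ gives entropy exponent $\gamma$ and regret of order $\sigma n^{-1/(2+\gamma)}$.

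## 7. Discussion

In the worst case over finite realizable classes, knowing the environment or interacting with it can improve only the $1/n$ term of the regret. The leading term is attainable from the demonstrations.

Our results are statistical. For a finite class, the algorithm runs in time polynomial in $n$, $H$, $|\Pi|$, $|\mathcal R|$ and the number of actions, and it never enumerates states. It does enumerate policies. For one reward a single weighted likelihood maximization suffices, but we do not know whether such an oracle suffices for several.

We also assume realizability and take $\sigma$ as an input. The covering numbers in Section 5.1 use a uniform metric and may themselves grow with $H$. At $\gamma=2$, a logarithmic gap remains between our bounds.

## Supplementary Material

Let

$$\Lambda=\sum_k\log\frac{\pi^\star_k(a_k)}{p_k(a_k)},\qquad s^\star=s^{\pi^\star},\qquad U(s)=\sum_k\{s_k(a_k)^2+p_ks_k^2\}.$$

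For the run of Step 3 with a given reward, let

$$c_k=\psi(m_k/\kappa),\qquad\varphi_k=m_kc_k,\qquad\bar\varphi_k=p_k\varphi_k.$$

We say that a statement holds *at cost $j$* if it holds on $\{\Lambda\le L\}$ outside an event of probability at most $je^{-\ell}$. The lemmas used below are proved under "Other results".

### Theorem 1

*Proof.* For $x\ge0$ and $r\in[0,1]$ we have $x^r\le1+r(x-1)$. Since $r\ge0$, also $E_{\pi^\star}[r\pi/\pi^\star]\le E_\pi r$. Hence

$$E_{\pi^\star}\big[(\pi/\pi^\star)^r\big]\le1+\Delta_r(\pi)\le e^{\Delta_r(\pi)}.$$

By independence and Markov's inequality, the right inequality in (3) fails with probability at most $e^{-L}$. The same argument for $1-r$ gives

$$F_{1-r}(\pi)-F_{1-r}(\pi^\star)+n\Delta_r(\pi)\le L.$$

This is the left inequality when $Z(\pi)$ is finite, and otherwise that inequality is trivial. The identity $E_{\pi^\star}\sqrt{\pi/\pi^\star}=1-D^2(\pi)/2$ gives (4) in the same way; this last step is standard (Zhang, 2006). A union bound completes the proof. ∎

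### Theorem 2

*Proof.* The forecasts telescope:

$$\prod_kp_k(a_k)=|\Pi|^{-1}\sum_{\pi\in\Pi}\prod_k\pi_k(a_k).$$

Thus $\Lambda\le\log|\Pi|\le L$ almost surely. We intersect the event of Theorem 1 with those of Lemmas 3 and 4 for every reward. The failure probability is at most $14|\mathcal R|e^{-\ell}\le\delta$.

Lemma 4 gives $U(s^\star)\lesssim L$. Lemma 3 applied to $s^\star$ then gives $|\Xi(s^\star)|+\sum_k\bar\varphi_k\lesssim L$. By Lemma 4,

$$B:=\max_r|\hat F_r-F_r(\pi^\star)|\lesssim\sigma\sqrt{n\ell}+L.$$

By (4), $Z\ge-2L$ on $\Pi$, so $\pi^\star\in\mathcal V$. Step 5 therefore ensures that $|F_r(\hat\pi)-F_r(\pi^\star)|\le2B$ for every $r$. Since $Z(\hat\pi)\le3L$, inequalities (3) and (4) give $n|\Delta_r(\hat\pi)|\le2B+4L$ and $nD^2(\hat\pi)\le5L$. ∎

### Theorem 3

*Proof.* **The likelihood set.** Let $\pi^\circ=(\pi^\star)^{(0)}$. Then

$$E_{\pi^\star}[\pi^\star/\pi^\circ]=1+E_{\pi^\circ}(\pi^\star/\pi^\circ-1)^2\le1+(e^\varepsilon-1)^2\le1+3\varepsilon^2.$$

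So $Z(\pi^\circ)\le3n\varepsilon^2+\ell$ except with probability $e^{-\ell}$. On this event, $\Lambda\le\log|\Pi_0|+Z(\pi^\circ)\le L$.

Apply Theorem 1 to $\Pi_0$. Since $Z\ge-2L$ on $\Pi_0$, we have $\pi^\circ\in\mathcal V_0$, and hence $\pi^\star\in\mathcal V$. Every member of $\mathcal V_0$ has $Z\le4L$ and $nD^2\le6L$. We will also use

$$\sum_{j=1}^T\varepsilon_j\sqrt{nL_j}+n\varepsilon_T\lesssim n\Gamma+\varepsilon\sqrt{nL}\lesssim n\Gamma+L.\tag{6}$$

**The representation on $\mathcal V$.** For $\pi\in\Pi$, let $f_\pi(\tau)$ be the sum of the stepwise log-ratios of $\pi$ to $\pi^{(0)}$. Then $|f_\pi|\le\varepsilon$ and $\pi=\pi^{(0)}e^{f_\pi}$. Along the chain $\pi^{(0)},\dots,\pi^{(T)},\pi$, the function $f_\pi$ splits into $T$ increments and a remainder bounded by $\varepsilon_T$. The $j$th increment is bounded by $3\varepsilon_j$ and ranges over at most $\mathcal N(\varepsilon_j)^2$ functions.

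Apply Hoeffding's inequality to $r$ times each increment, allowing total failure probability $2^{-j}e^{-\ell}$ at level $j$. By (6), except with probability $e^{-\ell}$ for each reward,

$$\sup_{\pi\in\Pi}\Big|\sum_ir(\tau_i)f_\pi(\tau_i)-nE_{\pi^\star}[rf_\pi]\Big|\lesssim n\Gamma+L.$$

Moreover, $\Delta_r(\pi)-\Delta_r(\pi^{(0)})=E_{\pi^{(0)}}[r(e^{f_\pi}-1)]$. This differs from $E_{\pi^\star}[rf_\pi]$ by at most $\varepsilon^2+2\varepsilon D(\pi^{(0)})$, which is $O(L/n)$ for $\pi\in\mathcal V$. Combining these bounds with (3) for $\pi^{(0)}$ gives

$$|F_r(\pi)-F_r(\pi^\star)-n\Delta_r(\pi)|\lesssim n\Gamma+L\qquad\text{for all }\pi\in\mathcal V.\tag{7}$$

**The estimate $\hat F_r$.** We have $t_k^\pi=\tanh\{\frac12\log(\pi_k/p_k)\}$ wherever both probabilities are positive. Policies at finite distance have the same supports, so their functions $t_k$ agree elsewhere. Therefore, summing over the steps of any one trajectory,

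$$\sum_k\max_a|s_k^\pi(a)-s_k^{\pi'}(a)|\le\rho(\pi,\pi')/2.\tag{8}$$

By (8), each sequence added at level $j$ is a score with $U\le L_j$. Since $\Xi$ is linear, Lemma 3 gives

$$|\Xi(s^\pi-s^{\pi'})|\lesssim\varepsilon_j\sqrt{nL_j}$$

for each pair at that level. For levels with $L_j>n$ the same bound follows from $|\Xi(s^\pi-s^{\pi'})|\le11n\rho(\pi,\pi')$, a consequence of (5) and (8). This inequality also bounds the remainder beyond level $T$.

Next, (8) and Lemma 4 give $U(s^{\pi^\circ})\lesssim U(s^\star)+n\varepsilon^2\lesssim L$. Lemma 3 then gives $|\Xi(s^{\pi^\circ})|+\sum_k\bar\varphi_k\lesssim L$. Summing along the chain of $\pi^\star$ and using (6), we obtain $|\Xi(s^\star)|\lesssim n\Gamma+L$. By Lemma 4,

$$\max_r|\hat F_r-F_r(\pi^\star)|\lesssim\sigma\sqrt{n\ell}+n\Gamma+L.$$

Step 5 and (7) now give the claim. The total failure probability is at most $16|\mathcal R|e^{-\ell}\le\delta$. ∎

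### Theorem 4

*Proof.* Actions are $\pm1$. The second action has no effect, and all policies in $\Pi$ choose it in the same way. Write $f(x)\in[-1,1]$ for the mean first action of the learned policy in initial state $x$. Part (i) uses standard testing and missing-mass arguments; compare Foster et al. (2024) and Rajaraman et al. (2020). It suffices to treat its terms separately.

**(i), first term.** Assume $\sigma>0$. Put

$$M=\max\{2,\lfloor K/2\rfloor\},\qquad \ell'=\log\frac{M-1}{\delta},\qquad \mu=\min\Big\{\frac12,\sqrt{\frac{\ell'}{7n}}\Big\}.$$

Then $\ell'\gtrsim\log(K/\delta)$. The initial state $\omega$ is uniform on $\{\pm1\}^M$, and the second state is constant. Expert $j\le M$ has mean action $\mu\omega_j$. Let $\hat f_j=E_\omega[f(\omega)\omega_j]$.

For $K\ge4$, use the rewards $\frac12\pm\sigma a_1\omega_l$ for $l\le M$. Regret below $\sigma\mu/2$ under expert $j$ forces $\hat f_j>\mu/2>\hat f_l$ for all $l\neq j$. For $K\in\{2,3\}$, use the rewards $\frac12\pm\sigma a_1(\omega_1-\omega_2)/2$. Such regret then determines the sign of $\hat f_1-\hat f_2$. In both cases A2 holds, and the success events $A_j$ are disjoint.

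Let $\mathbb P_j$ be the law of the sample and the learner's randomness under expert $j$. Suppose that $\mathbb P_j(A_j)\ge1-\delta$ for all $j$. Then some $j\ne1$ has $\mathbb P_1(A_j)\le\delta/(M-1)$, and data processing gives

$$\mathrm{KL}(\mathbb P_j\|\mathbb P_1)\ge(1-\delta)\ell'-\log2>\ell'/2.$$

Bounding each observation's divergence by its $\chi^2$-divergence gives instead

$$\mathrm{KL}(\mathbb P_j\|\mathbb P_1)\le\frac{2n\mu^2}{1-\mu^2}\le\frac{3\ell'}7,$$

a contradiction. This proves the first term unless $\mu=1/2$. In that case $n\lesssim\log(N/\delta)$, and the second term gives a constant lower bound.

**(i), second term.** The initial state equals each $l\in\{1,\dots,M\}$ with probability $\beta$, and equals $0$ otherwise. Draw $\theta$ uniformly from $\{\pm1\}^M$, and set $\theta_0=1$. The expert plays $\theta_l$ in state $l$. The second state is $1\{a_1=\theta_l\}$, and the return equals the second state. There is one reward, and the action variance is zero. If state $l\ge1$ is absent from the sample, then $\theta_l$ remains uniform given the data.

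Take $M=\lfloor\log_2N\rfloor$ and $\beta=\min\{1/M,1/(2n)\}$. The regret incurred in states $1,\dots,M$ lies in $[0,M\beta]$ and has mean at least $M\beta(1-\beta)^n/2\ge M\beta/4$. It is therefore at least $M\beta/8\gtrsim\min\{1,\log N/n\}$ with probability at least $1/7>\delta$.

Alternatively, take $M=1$ and $(1-\beta)^n=4\delta$. With probability at least $2\delta$, the regret is at least $\beta/2\gtrsim\min\{1,\log(1/\delta)/n\}$. In each case some fixed $\theta$ attains the average probability.

**(ii).** Let the initial state $x$ and the parameter $\theta$ be uniform on $\mathbb F_2^{9n}$, and let $\chi_\theta(x)=(-1)^{\theta\cdot x}$. The expert has mean action $\mu\chi_\theta(x)$, where $\mu=n^{-1/\gamma}/4$. The second state is $a_1\chi_\theta(x)$, and the return is $1\{x_2=1\}$. The class has diameter at most $4\mu=n^{-1/\gamma}$ and log-cardinality at most $7n$, which gives the entropy bound.

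The regret equals $\{\mu-\hat f(\theta)\}/2$, where $\hat f(\theta)=E_x[f\chi_\theta]$. Given the data, $\theta$ is uniform on an affine subspace of dimension at least $8n$. By Parseval's identity, $E\hat f(\theta)^2\le2^{-8n}$. Hence

$$\Pr\{\hat f(\theta)>\mu/2\}\le64n\,2^{-8n}\le1/4.$$

Outside this event the regret is at least $\mu/4$.

**(iii).** Use the first construction with $M=N$ and $\mu^2=\log N/(2n)$, so that $1/n\le\mu^2\le1/4$. Pair expert $j$ with the single reward $\frac12+\sigma a_1\omega_j$. The regret is $\sigma(\mu-\hat f_j)$.

Let $\mathbb P_0$ correspond to uniformly random actions. The likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ has second moment $(1+\mu^2)^n\le\sqrt N$. By Bessel's inequality, at most $4/\mu^2$ indices have $\hat f_j>\mu/2$. The Cauchy–Schwarz inequality gives

$$\frac1N\sum_j\mathbb P_j(\hat f_j>\mu/2)\le\Big(\frac{4\sqrt N}{N\mu^2}\Big)^{1/2}\le\frac12.$$

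So some $j$ has regret at least $\sigma\mu/2$ with probability at least $1/2$. ∎

### Other results

The following lemmas apply to both versions of the algorithm. They use only that $\ell\le L$, and that $\mathcal S$ is a finite family of scores closed under negation, with $w(s)=w(-s)$ and $\sum_sw(s)\le1$. Write $t_k=t_k^{\pi^\star}$ and

$$d_k=\sum_a\{\pi_k^\star(a)-p_k(a)\}\,t_k(a)\in[0,2],\qquad\alpha_k=\frac12\log\frac{\pi_k^\star(a_k)}{p_k(a_k)}.$$

Then $t_k(a_k)=\tanh\alpha_k$ and $\sum_k\alpha_k=\Lambda/2$.

**Lemma 1.**

*(a) We have $p_kt_k=-d_k/2$ and $p_kt_k^2\le d_k$. For $|f|\le1$,*

$$|(\pi^\star_k-p_k)f-4p_k(s_k^\star f)|\le2d_k,$$

$$|(\pi_k^\star-p_k)f|\le p_kf^2+2d_k,\qquad\pi_k^\star f^2\le2p_kf^2+2d_k.$$

*(b) If $f_k$ is predictable and $p_ke^{f_k}\le1$, then $\sum_kf_k(a_k)\le2L$ at cost 1. If instead $|f_k|\le1$, then at cost 1,*

$$\sum_kf_k(a_k)\le\sum_k(p_kf_k+p_kf_k^2)+2L.$$

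*(c) At cost 2, $\sum_kd_k\le6L$ and $\sum_k\log\cosh\alpha_k\le2L$.*

*Proof.* (a) Omit the index $k$. Pointwise,

$$\pi^\star-p=2p\,t+(\pi^\star-p)t,$$

and the last term is nonnegative with total mass $d$. Summing over actions gives $pt=-d/2$. Also $d=\sum_a(\pi^\star+p)t^2\ge pt^2$.

The first inequality follows from $4p(s^\star f)=2p(tf)+d\,pf$. The second follows from $2|p(tf)|\le pt^2+pf^2$. The third is the second applied to $f^2$.

(b) The variables $p_k(a_k)e^{f_k(a_k)}/\pi_k^\star(a_k)$ have conditional mean at most one. Markov's inequality for their product gives $\sum_kf_k(a_k)\le\Lambda+\ell$ except with probability $e^{-\ell}$. For the second claim, apply this to $f_k-p_kf_k-p_kf_k^2$, using $e^x\le1+x+x^2$ for $|x|\le1$.

(c) The conditional mean of $e^{-\alpha_k}$ is

$$1-\tfrac12\sum_a\big(\sqrt{\pi_k^\star(a)}-\sqrt{p_k(a)}\big)^2\le e^{-d_k/4}.$$

The conditional mean of $e^{-\alpha_k}\cosh\alpha_k=\{1+p_k(a_k)/\pi_k^\star(a_k)\}/2$ is at most one. Markov's inequality gives $\sum_kd_k/4\le\Lambda/2+\ell$ and $\sum_k\log\cosh\alpha_k\le\Lambda/2+\ell$, each except with probability $e^{-\ell}$. ∎

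The next lemma handles the dependence of $r_k$ on the future.

**Lemma 2.** *Let $f_k$ be predictable, with $\pi^\star_kf_k=0$ and $|f_k|\le1/2$. For each $r\in\mathcal R$, at cost 1,*

$$\sum_kr_k\log\{1+f_k(a_k)\}\le\frac5\kappa\sum_k\pi_k^\star f_k^2+2L.$$

*Proof.* Condition on the earlier trajectories, and index the current one by $h$. Define

$$X_h=\prod_{l\le h}\{1+f_l(a_l)\},\qquad Y_h=\exp\Big(-\frac5\kappa\sum_{l\le h}\pi_l^\star f_l^2\Big),$$

$$\Phi(v,x)=1+v(x-1)+(x-1)^2.$$

For $v\in[0,1]$ we have $\Phi(v,x)\ge\{1+(x-1)^2\}/2\ge x^2/4$. Using this and $\kappa\le1$,

$$\begin{aligned}
E[\Phi(q_h,X_h)\mid u_h]&=\Phi(v_h,X_{h-1})+X_{h-1}\mathrm{Cov}\{q_h,f_h(a_h)\mid u_h\}+X_{h-1}^2\,\pi_h^\star f_h^2\\
&\le\Phi(v_h,X_{h-1})+\kappa\,\mathrm{Var}(q_h\mid u_h)+\frac5{4\kappa}X_{h-1}^2\,\pi_h^\star f_h^2\\
&\le\Phi(v_h,X_{h-1})\Big(1+\frac5\kappa\pi_h^\star f_h^2\Big)+\kappa\,\mathrm{Var}(q_h\mid u_h).
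\end{aligned}$$

Multiply by $Y_h$, which is at most one and is determined by $u_h$. The function $\Phi$ is affine in $v$, and $E[v_h\mid u_{h-1},a_{h-1}]=q_{h-1}$, where $q_0=E_{\pi^\star}r$. Therefore

$$E[Y_h\Phi(q_h,X_h)]\le E[Y_{h-1}\Phi(q_{h-1},X_{h-1})]+\kappa E(q_h-v_h)^2.$$

Now $\Phi(q_0,1)=1$, $q_H=r$ and $x^r\le\Phi(r,x)$. Thus A2 gives $E[Y_HX_H^r]\le1+\kappa\sigma^2$. Multiply over trajectories, apply Markov's inequality, and use $n\kappa\sigma^2+\ell\le2L$. ∎

**Lemma 3.** *For each $r\in\mathcal R$, at cost 5, all $s\in\mathcal S$ satisfy*

$$|\Xi(s)|+\sum_k\bar\varphi_k\lesssim L+\log\{1/w(s)\}+U(s).$$

*Proof.* We have $\varphi_k=\min\{m_k^2/\kappa,|m_k|\}$. Since $|m_k|\le1$ and $\kappa\le1$,

$$\max\{m_k^2,\ \kappa c_k^2,\ |m_k-\kappa c_k|\}\le\varphi_k\le1.\tag{9}$$

**The total weight.** Every update factor lies in $[1/2,3/2]$, because $21\eta\le1/2$. The first-order condition for $b_k$ gives $p_k\{(m_k^y-m_k)c_k\}\ge0$ for both $y=0$ and $y=1$. Hence $p_k(m_k^yg_k)\ge20\bar\varphi_k$, and step $k$ multiplies $\sum_sW^y(s)$ by at most

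$$1+\eta(y-b_k)m_k^y(a_k)-20\eta\bar\varphi_k .$$

At the end of a trajectory with return $r$, Hölder's inequality gives $\sum_s W\le(\sum_s W^1)^r(\sum_s W^0)^{1-r}$. Put $z_k=-\eta b_km_k^0$, and note the identity

$$r\,\eta(1-b_k)m_k^1-(1-r)\,\eta b_km_k^0=z_k+\eta r\,m_k .$$

Let $S$ be the final total weight, and let $\zeta_k=z_k(a_k)+\eta r_km_k(a_k)$, so that $|\zeta_k|\le\eta$. By concavity of the logarithm,

$$\log S\le\sum_k\log(1+\zeta_k-20\eta\bar\varphi_k)\le\sum_k\big(\zeta_k-\zeta_k^2/3-10\eta\bar\varphi_k\big).$$

Since $\zeta_k^2\ge z_k(a_k)^2/2-\eta^2m_k(a_k)^2$, inequality (9) gives

$$\log S\le\sum_k\Big\{z_k(a_k)-\frac{z_k(a_k)^2}6\Big\}+\eta\sum_k\Big\{r_km_k(a_k)+\frac{\varphi_k(a_k)}2-10\bar\varphi_k\Big\}.\tag{10}$$

The first sum is at most $12L$. To see this, apply Lemma 1(b) to $z_k/6-(z_k/6)^2$, using $p_kz_k=0$ and $e^{x-x^2}\le1+x$ for $x\ge-1/2$.

**The return term.** Let $f_k=\kappa(c_k-\pi_k^\star c_k)/4$, which satisfies the conditions of Lemma 2. Since $p_km_k=0$, (9) gives $\kappa|p_kc_k|\le\bar\varphi_k$. Together with Lemma 1(a) and (9), this yields

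$$|m_k-4f_k|\le\varphi_k+2\bar\varphi_k+2d_k,$$

$$\pi_k^\star f_k^2\le\frac{\kappa(\bar\varphi_k+d_k)}8,\qquad f_k^2\le\frac{\varphi_k+2\bar\varphi_k+2d_k}8 .$$

Using $x\le\log(1+x)+x^2$ for $|x|\le1/2$, and then Lemma 2, we obtain

$$\sum_kr_km_k(a_k)\le\sum_k\Big\{\frac32\varphi_k(a_k)+\frac{11}2\bar\varphi_k+\frac{11}2d_k\Big\}+8L.$$

Lemma 1(b) and (c) give $\sum_k\varphi_k(a_k)\le2\sum_k\bar\varphi_k+2L$ and $\sum_kd_k\le6L$. The second sum in (10) is therefore at most $45L-\frac12\sum_k\bar\varphi_k$. We conclude that

$$\log S\le13L-\frac1{100}\sum_k\bar\varphi_k.\tag{11}$$

**An individual weight.** Each update factor for $s$ has the form $1+x$, with $|x|\le1/2$ and $x^2\le s_k(a_k)^2+p_ks_k^2$. Apply $\log(1+x)\ge x-x^2$, and average the two copies with coefficients $r_k$ and $1-r_k$. The final weight of $s$ is at most $S$, so

$$\log S\ge\log w(s)+\eta\,\Xi(s)-U(s).$$

Combining this with (11), for both $s$ and $-s$, proves the lemma. ∎

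**Lemma 4.** *For each $r\in\mathcal R$, at cost 6, we have $U(s^\star)\lesssim L$ and*

$$|\hat F_r-F_r(\pi^\star)|\lesssim|\Xi(s^\star)|+\big(\sigma\sqrt{n\ell}+L\big)\Big(1+\frac1L\sum_k\bar\varphi_k\Big).$$

*Proof.* By Lemma 1(a), $4s_k^\star(a_k)=2\tanh\alpha_k+d_k$ and $p_k(s_k^\star)^2\le d_k/4$. Comparing derivatives shows that

$$\tanh^2\alpha\le2\log\cosh\alpha,\qquad|\alpha-\tanh\alpha|\le\log\cosh\alpha .$$

Lemma 1(c) therefore gives $U(s^\star)\lesssim L$ and $\sum_k|2\alpha_k-4s_k^\star(a_k)|\lesssim L$.

Since $b_k$ is predictable, Lemma 1(b) applied to $\pm b_ks_k^\star$ gives $|\sum_kb_ks_k^\star(a_k)|\lesssim L$. Using (5) and then Lemma 1(a),

$$\begin{aligned}
F_r(\pi^\star)-\sum_kr_k\log p_k(a_k)=\sum_k2r_k\alpha_k&=4\,\Xi(s^\star)+4\sum_kp_k(s_k^\star g_k)+O(L)\\
&=4\,\Xi(s^\star)+\sum_k(\pi_k^\star-p_k)g_k+O(L).
\end{aligned}$$

By the definition of $\hat F_r$, it follows that

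$$\hat F_r-F_r(\pi^\star)=20\sum_k\{c_k(a_k)-\pi_k^\star c_k\}-4\,\Xi(s^\star)+O(L).$$

Let $\lambda=\sqrt{\kappa\ell/L}\le1$. We have $\pi_k^\star e^{\pm\lambda c_k}\le\exp(\pm\lambda\pi_k^\star c_k+\lambda^2\pi_k^\star c_k^2)$. Hence, at cost 2,

$$\Big|\sum_k\{c_k(a_k)-\pi_k^\star c_k\}\Big|\le\lambda\sum_k\pi_k^\star c_k^2+\frac\ell\lambda\le\lambda\sum_k\Big(\frac{2\bar\varphi_k}\kappa+2d_k\Big)+\frac\ell\lambda,$$

where the last step uses Lemma 1(a) and (9). The right side is at most a constant times $\sqrt{\ell L/\kappa}\,(1+\sum_k\bar\varphi_k/L)$. Finally,

$$\sqrt{\ell L/\kappa}=\sqrt{\ell(L+n\sigma^2)}\le\sigma\sqrt{n\ell}+L.\qquad∎$$
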